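# Subdifferentials of sums and pointwise suprema on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** In a linear space, the subdifferential of a sum or of an arbitrary supremum of convex functions can be computed from ε-subdifferentials at the reference point, with no qualification condition. We study these two formulas for lower semicontinuous geodesically convex functions, taking families that are uniformly bounded below and have their domains in a fixed compact set. Both formulas hold on surfaces and in constant curvature, and a uniform version of the sum formula holds on no other manifold. On a locally symmetric space each formula holds only if the curvature is constant. For a generic metric in dimension at least three the sum formula is false, while the supremum formula, which in linear spaces can be derived from it, is true.

**Keywords** Geodesic convexity · Subdifferential calculus · ε-subdifferential · Jacobi operator

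**Mathematics Subject Classification** 49J52 · 52A55 · 53C20 · 90C25

## 1 Introduction

Let $M$ be a connected smooth Riemannian manifold of dimension $n\ge2$, and let $(\varphi_t)_{t\in T}$ be geodesically convex extended-real-valued functions indexed by an arbitrary set. We ask whether the subdifferential of
$$\varphi=\sup_{t\in T}\varphi_t$$
at $p\in\operatorname{dom}\varphi$ can be recovered, without qualification conditions, from approximate subdifferentials at the same point.

For lower semicontinuous (l.s.c.) convex functions on a Euclidean space the answer is yes. With $T_\varepsilon=\{t:\varphi_t(p)>\varphi(p)-\varepsilon\}$,
$$\partial\varphi(p)=\bigcap_{\varepsilon>0}\operatorname{cl}\Big(\operatorname{conv}\bigcup_{t\in T_\varepsilon}\partial_\varepsilon\varphi_t(p)+N(\operatorname{dom}\varphi,p)\Big),\tag{1}$$
see Hantoute et al. (2008), and Caro and Hantoute (2026) for recent work. Ioffe (2012) derived (1) from the formula of Hiriart-Urruty and Phelps (1993),
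$$\partial(f+g)(p)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(p)+\partial_\varepsilon g(p)\big).\tag{2}$$
He also observed that the nonconvex version of (1) in López and Volle (2010) reduces to the convex one, because it assumes $\varphi^{**}=\sup_t\varphi_t^{**}$.

Manifolds test whether this calculus survives without that assumption. The main step in Ioffe's proof of (2) compares difference quotients along a ray, and it works equally well along a geodesic. In normal coordinates, however, a geodesically convex function need not be convex along lines that miss the origin, and the identity for second conjugates is lost.

We work with functions whose domains lie in a fixed compact set and which have a common lower bound; Sect. 2 gives the precise setting. For these we prove the following.

- On surfaces and in constant curvature, (1) and (2) hold. A uniform version of (2) holds on these manifolds and on no others (Theorems 3.3 and 4.2).
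- In dimension three, (2) holds if and only if the curvature is constant. On locally symmetric spaces, each of (1) and (2) holds if and only if the curvature is constant (Theorems 3.5 and 5.2). Thus both fail on positive definite matrices of order at least two with the affine-invariant metric.
- For a generic metric in any dimension $n\ge3$, formula (1) is true and formula (2) is false (Theorem 6.2).

So the dependence between the two formulas is special to linear spaces. Two cases that we leave open are stated in Remark 6.4.

Rules that use subgradients at nearby points are available on all manifolds (e.g. Azagra et al. 2005). The ε-subdifferential considered here is the one used in the bundle method of Bergmann et al. (2024). Kristály et al. (2016) showed that on a Hadamard manifold convex hulls can be computed in normal coordinates only in the flat case. The class "surfaces and constant curvature" is familiar from Cartan's axiom of planes.

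The closest geometric work is that of Lytchak and Petrunin (2022) on convex sets in generic manifolds. We use their genericity theorem, and Lemma 6.1 adapts the proof of their key lemma to a collapsing sequence of sets. Apart from this we rely on the Euclidean formulas and on standard convex analysis and Riemannian geometry.

## 2 Preliminaries

Throughout, $W\subset M$ is an open set which is a normal neighborhood of each of its points. Every point has such a neighborhood, and a Hadamard manifold is one. Two points of $W$ are joined by a unique geodesic segment in $W$, which depends smoothly on its ends (O'Neill 1983, Chap. 5). Convexity in $W$ refers to these segments.

Given $p\in W$, we identify $W$ with a star-shaped subset of $T_pM$ by normal coordinates, so that $p=0$. The symbols $\operatorname{conv}$, $\operatorname{ri}$ and $f^{**}$ refer to the linear structure of $T_pM$. The indicator of a set $Q$ is $i_Q$.

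Let $\mathcal C(W)$ be the class of proper l.s.c. convex functions on $W$ whose domains are relatively compact in $W$. We extend them to $T_pM$ by $+\infty$. For $\varepsilon\ge0$ and $p\in\operatorname{dom}f$, put
$$\partial_\varepsilon f(p)=\{x^*\in T_pM: f(x)\ge f(0)+\langle x^*,x\rangle-\varepsilon\ \ \forall x\}.$$
As usual $\partial f=\partial_0f$ and $N(Q,p)=\partial i_Q(p)$.

A family in $\mathcal C(W)$ is *admissible* if it is uniformly bounded below and all its domains lie in one compact subset of $W$. Any family of l.s.c. convex functions can be made admissible without changing $\varphi$ near $p$: replace $\varphi_t$ by $\max\{\varphi_t,\varphi(p)-1\}+i_B$, where $B$ is a small closed ball around $p$.

We say that (1) *holds on $M$* if it is true for every $W$, every admissible family and every $p\in\operatorname{dom}\varphi$. We use the same wording for (2), with $f,g\in\mathcal C(W)$. The inclusions $\supset$ follow directly from the definitions, so only $\subset$ is at issue.

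In Euclidean spaces we shall use (1), formula (2) for finitely many summands, and the inclusion
$$\partial_\varepsilon(f+g)(x)\subset\operatorname{cl}\big(\partial_{2\varepsilon}f(x)+\partial_{2\varepsilon}g(x)\big),\qquad\varepsilon>0.\tag{3}$$
All three hold for proper l.s.c. convex functions (Ioffe 2012, Theorems 3.1 and 6.2; Zălinescu 2002, Sect. 2.6). If $f\in\mathcal C(W)$ and $f^{**}(x)<\infty$, there is a convex combination with
$$x=\sum_{i=1}^{n+1}\lambda_ia_i,\qquad f^{**}(x)=\sum_{i=1}^{n+1}\lambda_if(a_i),\qquad a_i\in\operatorname{dom}f\tag{4}$$
(Rockafellar and Wets 1998, Corollary 3.47).

The *Jacobi operator* of $a\neq0$ is $R_ax=R(x,a)a$, with the sign that makes it nonnegative on a sphere. Its eigenvalues are always taken on $a^\perp$. Along a geodesic $\gamma$ we identify the normal spaces by parallel transport and write $R(s)=R_{\dot\gamma(s)}$. In Fermi coordinates $(s,y)$ the Christoffel symbols $\Gamma$ vanish on $\gamma$, so the definition of curvature gives
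$$\Gamma(\partial_s,v)=R(y,\dot\gamma)v+O(|y|^2|v|).\tag{5}$$
The covariant Hessian is denoted by $\nabla^2$. The letter $C$ stands for constants that may change from line to line.

**Lemma 2.1** *If $f\in\mathcal C(W)$ is finite at $p$, then $f^{**}(0)=f(0)$. Hence $\partial_\varepsilon f(p)=\partial_\varepsilon f^{**}(0)$.*

*Proof* Let $x_j$ minimize $f+j|\cdot|^2$. By lower semicontinuity, $x_j\to0$, $f(x_j)\to f(0)$ and $j|x_j|^2\to0$. For $x\in\operatorname{dom}f$, let $v_j(x)$ be the initial velocity of the segment from $x_j$ to $x$. Convexity and minimality give
$$f(x)\ge f(x_j)-2j\langle x_j,v_j(x)\rangle.$$
Since $v_j(x)=x+O(|x_j|)$ uniformly, for each $\varepsilon>0$ we have $-2jx_j\in\partial_\varepsilon f(p)$ when $j$ is large. □

**Lemma 2.2** *Let $\Omega$ be open, connected and relatively compact in $W$. If no segment in $\operatorname{cl}\Omega$ with both ends in $\Omega$ meets $\partial\Omega$, then $\Omega$ and $\operatorname{cl}\Omega$ are convex. Such a segment cannot pass through $q\in\partial\Omega$ if some $C^2$ function $u$ attains its maximum over $\operatorname{cl}\Omega$ at $q$ and $\nabla^2u(q)$ is positive definite.*

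*Proof* The pairs joined by a segment in $\Omega$ form a nonempty, open and closed subset of $\Omega\times\Omega$. For the last claim, the restriction of $u$ to the segment would have a positive second derivative at an interior maximum. □

Define geodesic means by $m_1(x_1)=x_1$, with $m_k(x_1,\dots,x_k)$ the point at parameter $1/k$ on the segment from $m_{k-1}(x_1,\dots,x_{k-1})$ to $x_k$. Then $f(m_k)\le\frac1k\sum f(x_i)$ for convex $f$.

The difference between $m_k$ and the arithmetic mean is smooth and has zero differential at the origin. It vanishes when all $x_i$ lie on a line $\ell$ through $0$. So, near the origin,
$$\Big|m_k(x_1,\dots,x_k)-\frac1k\sum x_i\Big|\le C\max_i|x_i|\cdot\max_i\operatorname{dist}(x_i,\ell).\tag{6}$$

We also use the following *covering property*, a consequence of Brouwer's theorem. Suppose continuous maps from a cube to a Euclidean space converge uniformly to a linear surjection $\Phi$, and $c$ is an interior point of the cube. Then their images eventually contain a fixed neighborhood of $\Phi(c)$.

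**Lemma 2.3** *Let $D\subset W$ be convex, $0\in D$ and $S=\mathbb R_+D$. Then $\operatorname{ri}(\operatorname{conv}S)\subset S$.*

*Proof* After scaling, a point of $\operatorname{ri}(\operatorname{conv}S)$ has the form $\sum_1^kc_ia_i$, where $0<c_i<1$ and the $a_i\in D$ span the linear hull $E$ of $S$. The maps
$$c\mapsto kr^{-1}m_k(rc_1a_1,\dots,rc_ka_k)$$
send $[0,1]^k$ into $S\subset E$. As $r\to0$ they converge uniformly to $c\mapsto\sum c_ia_i$. Apply the covering property in $E$. □

## 3 Subdifferential of a sum

The positive results of this section rest on one inequality.

**Lemma 3.1** *Suppose $n=2$ or $M$ has constant curvature. Fix $p\in W$ and a compact $U\subset W$. There are $C,r_0>0$ such that*
$$f(rx)\le r\big(f^{**}(x)+C\beta r^2\big),\qquad0<r\le r_0,$$
*whenever $\beta>0$, $f\in\mathcal C(W)$, $\operatorname{dom}f\subset U$, $f\ge-\beta$, $f(0)\le0$ and $f^{**}(x)\le\beta$.*

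*Proof* Lines through $0$ are geodesics, so $\Gamma_x(v,v)=0$ for $x\in\mathbb Rv$. It follows that $|\Gamma_x(v,v)|\le C|v|\,|x\wedge v|$ near $0$.

Let $c:[0,1]\to W$ be the segment from $a$ to $b$, where $|a|,|b|=O(r)$, and put $\mu=c\wedge\dot c$. Then $|\dot\mu|\le Cr^2|\mu|$, and hence $|\ddot c|\le Cr|\mu(0)|$. This gives $a\wedge b=\mu(0)+O(r^2|\mu(0)|)$. Therefore
$$|c(\theta)-(1-\theta)a-\theta b|\le C\theta(1-\theta)\,r\,|a\wedge b|.$$

Under our assumption $c$ stays in the linear span of $a$ and $b$. Expanding in these vectors, we obtain
$$c(\theta)=(1-\theta)(1+O(r^2))\,a+\theta(1+O(r^2))\,b,$$
with no error terms if $a,b$ are dependent. By the intermediate value theorem, for each $\lambda\in(0,1)$ there is $\theta$ such that $c(\theta)=\kappa((1-\lambda)a+\lambda b)$, where $\kappa$, $\theta/\lambda$ and $(1-\theta)/(1-\lambda)$ are all $1+O(r^2)$.

Apply this at most $n$ times to the points $2ra_i$, with $a_i$ from (4). We get $\kappa=1+O(r^2)$ and weights $\lambda_i'=\lambda_i(1+O(r^2))$ such that
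$$f(2\kappa rx)\le\sum\lambda_i'f(2ra_i)\le2r\sum\lambda_i'f(a_i).$$
It remains to note that $\sum\lambda_i|f(a_i)|\le3\beta$ and $f(rx)/r\le f(2\kappa rx)/(2\kappa r)$. □

For the negative results, suppose that $n\ge3$ and some Jacobi operator at $p$ is not scalar. By Schur's theorem such a $p$ exists unless the curvature is constant.

Choose a unit vector $e_0\in T_pM$ for which the multiplicity $m$ of the largest eigenvalue of $R_{e_0}$ is least. Then $m<n-1$. Let $e_1,\dots,e_{n-1}$ be an orthonormal eigenbasis, with eigenvalues $\lambda_1=\dots=\lambda_m>\lambda_{m+1}\ge\cdots$. Writing $y_i=\langle y,e_i\rangle$, set
$$\Sigma(y)=y_1+\dots+y_m,\qquad\nu(y)=\Sigma(y)-2y_{m+1},$$
$$\bar y=\frac{e_1+\dots+e_m}{m}+\frac{e_{m+1}}2,\qquad a=e_0+\vartheta\bar y,\qquad b=-e_0+\vartheta\bar y.$$
We have $a+b=2\vartheta\bar y$ and $\nu(R_{e_0}\bar y)=\lambda_1-\lambda_{m+1}>0$. So, for small $\vartheta>0$,
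$$\nu(a)=\nu(b)=0,\qquad\nu(R_ab)>0,\qquad\nu(R_ba)>0.\tag{7}$$
Write $x=x_aa+x_bb+x^\perp$ with $x^\perp\perp a,b$. Let $d_a,d_b$ be the distances from $x$ to $\mathbb Ra$ and $\mathbb Rb$.

**Lemma 3.2** *There is a smooth function $u$ near $0$ whose Hessian $H=\nabla^2u$ vanishes at $0$ and which satisfies*
$$u(x)=-\nu(x)+O(|x|d_a),\qquad H_x(a,a)=\nu(R_ax)+O(|x|d_a),$$
$$H_x(a,b)=O(|x|d_a),\qquad H_x(a,\cdot)=O(d_a),$$
*together with the same estimates with $a$ and $b$ interchanged. Moreover, $u(\theta(a+b))=c\theta^3+O(\theta^4)$ for some $c>0$.*

*Proof* Since $\Gamma_0=0$, the parallel transport of $-\nu$ to the point $sa$ has the form $-\nu+s^2\mu_a(s)$. Here $\mu_a(s)$ is a smooth covector that annihilates $a$. Define $\mu_b$ in the same way, and put
$$u(x)=-\nu(x)+x_a^2\,\mu_a(x_a)(x)+x_b^2\,\mu_b(x_b)(x)-x_ax_b\lambda(x),$$
where $\lambda$ is a linear form vanishing on $a$ and $b$.

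Then $H_0=0$. On both lines $u$ vanishes and $du$ is parallel. Thus $H(a,\cdot)=0$ on $\mathbb Ra$ and $H(b,\cdot)=0$ on $\mathbb Rb$. In particular $H_x(a,b)$ vanishes on both lines, so $\lambda$ can be chosen to make its differential at $0$ vanish. The Ricci identity at $0$ gives
$$(\nabla_xH)(a,a)=(\nabla_aH)(x,a)-du(R(x,a)a)=\nu(R_ax).$$

A smooth function that vanishes on $\mathbb Ra$ is $O(d_a)$. It is $O(|x|d_a)$ if its differential at $0$ also vanishes. This proves the estimates. Finally, the second derivative of $u(\theta(a+b))$ is $\theta\,\nu(R_ab+R_ba)+O(\theta^2)$, and (7) applies. □

Say that (2) *holds uniformly on $M$* if, for every $W$, $p\in W$, compact $U\subset W$ and $\delta>0$, there is $\varepsilon>0$ such that
$$\{x^*\in\partial_\varepsilon(f+g)(p):|x^*|\le1\}\subset\operatorname{cl}\big(\partial_\delta f(p)+\partial_\delta g(p)\big)$$
for all $f,g\in\mathcal C(W)$ with domains in $U$, $f(p)=g(p)=0$ and $f,g\ge-1$. This is a weak form of (3). It implies (2), since we may subtract constants and multiply $f$, $g$ and $x^*$ by a small positive number.

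**Theorem 3.3** *Formula (2) holds uniformly on $M$ if and only if $n=2$ or $M$ has constant curvature. In that case one can take $\delta=C\varepsilon^{2/3}$ for small $\varepsilon$, with $C$ depending on $W$, $p$ and $U$.*

*Proof* Suppose $n=2$ or the curvature is constant. Take $x^*$ in the left-hand set, and put $\beta=1+\max_U|x|$. If $f^{**}(x)+g^{**}(x)\le\langle x^*,x\rangle$, then both summands are at most $\beta$, and Lemma 3.1 gives
$$r\langle x^*,x\rangle-\varepsilon\le f(rx)+g(rx)\le r\big(f^{**}(x)+g^{**}(x)\big)+Cr^3.$$
With $r=\varepsilon^{1/3}$ we get $x^*\in\partial_{C\varepsilon^{2/3}}(f^{**}+g^{**})(0)$. Now apply (3) and Lemma 2.1.

In the remaining case take $p,a,b,u$ as above, and fix $\varepsilon>0$. In the coordinates $\xi=x/r$ consider
$$F(\xi)=\Lambda r^{-3}u(r\xi)+\tfrac12(\xi_a^2+\xi_b^2)-\xi_a-\xi_b+L|\xi^\perp|^2.$$
At $\xi=\theta(a+b)$, $0\le\theta\le\frac12$, its limit as $r\to0$ is $\Lambda c\theta^3+\theta^2-2\theta$. Choose $\Lambda$ so large that this is at least $-\varepsilon/2$.

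As $r\to0$, $\nabla^2F(v,v)$ converges locally uniformly to
$$\Lambda\mathcal H_\xi(v,v)+v_a^2+v_b^2+2L|v^\perp|^2,$$
where $\mathcal H_\xi$ is the linear part of $H$. Let $\Delta=\operatorname{conv}\{0,a,b\}$. For $\xi\in\Delta$ and $v^\perp=0$, Lemma 3.2 and (7) give
$$\mathcal H_\xi(v,v)=\nu(R_a\xi)v_a^2+\nu(R_b\xi)v_b^2\ge0.$$
So for large $L$ the limit form is positive definite on a neighborhood of $\Delta$.

Inside this neighborhood choose a compact $D\supset\Delta$ that is a sublevel set of a smooth function with positive definite Euclidean Hessian. For small $r$, the set $D$ is geodesically convex by Lemma 2.2, and $F$ is convex on it.

Let $f=\max\{F,-1\}+i_D$, and let $g$ be the indicator of the segment from $\xi=0$ to $\xi=(a+b)/2$. For small $r$ we have $0\in\partial_\varepsilon(f+g)(p)$. But $f=-\frac12$ at $\xi=a$ and at $\xi=b$. Hence every $x^*\in\partial_\delta f(p)+\partial_\delta g(p)$ satisfies
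$$\langle x^*,r(a+b)/2\rangle\le-\tfrac12+2\delta.$$
So no $\varepsilon$ works for $\delta=1/5$. □

To contradict (2) itself we need a single convex set, and it must have geodesics in its boundary. The next lemma provides such sets. For pointed polyhedral cones it is a converse to the necessary condition of Lytchak and Petrunin (2022, Lemma 2.1(i)).

**Lemma 3.4** *Let $\gamma$ be a unit speed geodesic. Let $K=\{y:\ell_j(y)\ge0,\ 1\le j\le k\}$ be a pointed cone with nonempty interior in its normal space, where the $\ell_j$ are nonzero linear forms. Suppose that, for small $|s|$,*
$$y\in K,\quad\ell_j(y)=0\quad\Longrightarrow\quad\ell_j(R(s)y)\ge0.\tag{8}$$
*Then, for some $L>0$ and all small $\rho>0$, the following set is convex:*
$$\Omega=\{(s,y):s^2+|y|^2<\rho^2,\ \ \ell_j(y)>(1+Ls^2)|y|^2\ \ \forall j\}.$$

*Proof* The set is open, and its slices for $|s|<\rho$ are nonempty and convex in $y$. So it is connected. We check Lemma 2.2, taking $L\rho^2\le1/100$. On the sphere $s^2+|y|^2=\rho^2$ we use the function $s^2+|y|^2$.

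Next let $u_j=(1+Ls^2)|y|^2-\ell_j(y)$ vanish at a boundary point with $y\ne0$. Then $y\in K$ and $\ell_j(y)\le2|y|^2$. Since $K$ is polyhedral, $y$ is within $C|y|^2$ of $K\cap\ker\ell_j$. So $\ell_j(R(s)y)\ge-C|y|^2$ by (8). The Euclidean Hessian $D^2$ satisfies
$$D^2(s^2|y|^2)\ge|y|^2\dot s^2-14s^2|\dot y|^2.\tag{9}$$
Together with (5), this gives for small $\rho$
$$\nabla^2u_j\ge(L-C)|y|^2\dot s^2+|\dot y|^2,$$
with $C$ independent of $L$. Take $L>C$.

Finally, if a segment in $\operatorname{cl}\Omega$ has $y=0$ at an interior point, then $\pm\dot y\in K$ there. Thus $\dot y=0$, the segment lies on $\gamma$, and its ends are not in $\Omega$. □

**Theorem 3.5** *Let $n\ge3$, and suppose that either*

(a) *the largest eigenvalue of some Jacobi operator is simple, or*

(b) *$M$ is locally symmetric and its curvature is not constant.*

*Then (2) fails for the indicators of two compact convex sets. In particular, for $n=3$, formula (2) holds on $M$ if and only if the curvature is constant.*

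*Proof* Use the notation preceding (7), with $m=1$ in case (a). Put
$$K=\{y\perp e_0:\ y_i\ge0\ (i\le m),\ \ |y_j|\le\Sigma(y)\ (j>m)\}.$$
Both $\bar y$ and $e=e_1+\dots+e_m$ are interior points of $K$. If $\ell=\Sigma+cy_j$ with $j>m$, then
$$\ell(R_{e_0}y)=(\lambda_1-\lambda_j)\Sigma(y)>0\qquad\text{for }0\ne y\in K\cap\ker\ell.\tag{10}$$

Define $K_a\subset a^\perp$ by the same inequalities, in an orthonormal basis whose first $m$ vectors span the top eigenspace of $R_a$. Since $m$ is minimal, this basis can be chosen to converge to $(e_i)$ as $\vartheta\to0$. Define $K_b$ likewise, and let $\pi_a,\pi_b$ be the projections onto $a^\perp,b^\perp$. Fix $\vartheta$ so small that the following hold, also with $a$ and $b$ interchanged.

- $\pi_ab$ and $\pi_ae$ are interior points of $K_a$.
- $\nu(R_ay)>0$ for $0\ne y\in K_a\cap\ker\nu$.
- $K_a$ satisfies (8) along $\mathbb Ra$.

The second property follows from (10) by compactness, and so does the third for the forms $\Sigma\pm y_j$. For the forms $y_i$, $i\le m$, the third property is trivial in case (a), where the face is $\{0\}$. In case (b) it holds because $R(s)$ is constant and these coordinates correspond to eigenvectors.

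Let $\Omega_a,\Omega_b$ be given by Lemma 3.4, and put $\tilde u=u+|x^\perp|^2$. Since $|x^\perp|\le\min\{d_a,d_b\}$, Lemma 3.2 gives, near $0$,
$$\nabla^2\tilde u(v,v)\ge\big(\nu(R_ax)-C|x|d_a\big)v_a^2+\big(\nu(R_bx)-C|x|d_b\big)v_b^2+|v^\perp|^2.$$

The normal Fermi coordinate along $\mathbb Ra$ is $\pi_ax+O(|x|d_a)$, and $\tilde u=-\nu(\pi_ax)+O(|x|d_a)$. So if $x\to0$ in $\Omega_a\cap\{\tilde u=0\}$, all cluster points of $\pi_ax/d_a$ lie in $K_a\cap\ker\nu$. Consequently, for small $\rho$, $\nu(R_ax)/d_a$ is bounded below by a positive constant on this set. The same holds for $b$. Hence $\nabla^2\tilde u$ is positive definite on $\Omega_a\cap\Omega_b\cap\{\tilde u=0\}$.

By the same expansions, the points $\theta a+\tau e$ and $\theta b+\tau e$, for small $\theta\ge0$ and $\tau>0$, belong to $\Omega_a\cap\Omega_b\cap\{\tilde u<0\}$. They lie in a single component $\Omega$ of this set. A segment with ends in $\Omega$ stays in the convex set $\Omega_a\cap\Omega_b$, so it could meet $\partial\Omega$ only where $\tilde u=0$. By Lemma 2.2, $A=\operatorname{cl}\Omega$ is convex.

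For small $\theta>0$ the set $A$ contains $\theta a$ and $\theta b$. By the last assertion of Lemma 3.2, it meets $B=[0,\theta(a+b)]$ only at $p$. Thus $\partial(i_A+i_B)(p)=T_pM$, whereas
$$\langle x^*,\theta(a+b)\rangle\le3\varepsilon\qquad\text{for all }x^*\in\partial_\varepsilon i_A(p)+\partial_\varepsilon i_B(p).$$
So (2) fails. When $n=3$, every nonscalar Jacobi operator satisfies (a). □

*Remark 3.6* The cone of feasible directions of $A$ at $p$ is not convex. Also, $A$ is a convex body with geodesics in its boundary. This answers Question B.1 of Lytchak and Petrunin (2022) affirmatively under (a), and hence for all three-dimensional manifolds, the case of constant curvature being obvious.

## 4 The case of surfaces and of constant curvature

We now turn to suprema. Because (1) contains a normal cone, an inequality like that of Lemma 3.1 is needed only in directions where the functions are finite. Consider the following property of $M$.

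**(P)** For all $W$, $p\in W$, compact $U\subset W$, $x\in U$ and $\beta,\delta>0$, there is $r\in(0,1]$ such that
$$f(rx)\le r\big(f^{**}(x)+\delta\big)$$
for every $f\in\mathcal C(W)$ with $\operatorname{dom}f\subset U$, $f\ge-\beta$, $f(0)\le0$ and $f(x)\le\beta$.

**Lemma 4.1** *If $M$ has property* (P), *then (1) holds on $M$. Moreover, for $f,g\in\mathcal C(W)$ finite at $p$,*
$$\partial(f+g)(p)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(p)+\partial_\varepsilon g(p)+N(\operatorname{dom}(f+g),p)\big).\tag{11}$$

*Proof* Assume $\varphi(0)=0$ and $\varphi_t\ge-\beta$, and let $x^*\in\partial\varphi(p)$. The function $\psi=\sup_t\varphi_t^{**}$ is convex on $T_pM$, with $\psi\le\varphi$ and $\psi(0)=0$.

For $x\in\operatorname{dom}\varphi$, property (P) gives a single $r$ for the whole family. Thus
$$r\langle x^*,x\rangle\le\varphi(rx)\le r(\psi(x)+\delta).$$
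So $\psi\ge\langle x^*,\cdot\rangle$ on $\operatorname{dom}\varphi$, and by convexity also on $S=\mathbb R_+\operatorname{dom}\varphi$.

Let $Q=\operatorname{cl}\operatorname{conv}S$. By Lemma 2.3, $\operatorname{ri}Q\subset S$, so there is $x_0\in\operatorname{ri}Q\cap\operatorname{dom}\varphi$. For $x\in Q$, the points $(1-\lambda)x+\lambda x_0$ with $0<\lambda\le1$ lie in $S$. Letting $\lambda\to0$, as in Hantoute et al. (2008, Lemma 1), we get $\psi(x)\ge\langle x^*,x\rangle$. Hence $x^*\in\partial(\psi+i_Q)(0)$.

The function $\psi+i_Q$ is the supremum of the $\varphi_t^{**}$ and of $i_Q-\beta-1$. The last of these is not ε-active for $\varepsilon<1$. The domain of $\psi+i_Q$ lies between $\operatorname{dom}\varphi$ and $Q$, so its normal cone at $0$ is $N(\operatorname{dom}\varphi,p)$. The Euclidean formula (1) and Lemma 2.1 now give the required inclusion.

For (11), normalize $f(0)=g(0)=0$. The same argument gives $x^*\in\partial(f^{**}+g^{**}+i_Q)(0)$, and we apply the Euclidean formula (2) to these three functions. □

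Lemma 3.1 implies (P), since $f^{**}\le f$. We have therefore proved the following.

**Theorem 4.2** *If $n=2$ or $M$ has constant curvature, then (1) holds on $M$.*

## 5 The case of locally symmetric spaces

The sets of Theorem 3.5 do not contradict (1), because the normal cone to their intersection is the whole space. A counterexample needs functions that remain bounded on a fixed segment.

**Lemma 5.1** *Let $M$ be locally symmetric, with nonconstant curvature. There are $p\in W$, a unit vector $e_0$, a segment $I=[0,s_1e_0]$ with $s_1>0$, and a compact $U\subset W$ with the following property. For every small $\delta>0$ there is $f\in\mathcal C(W)$ with $\operatorname{dom}f\subset U$ such that*
$$f(0)=0,\qquad f\ge-2,\qquad-\mathrm e^5\delta\le f\le1\ \text{ on }I,$$
*and $f(re_0\pm y)\le-1/3$ for some $r\in(0,1]$ and $y\in T_pM$.*

*Proof* **Step 1: the geodesic.** Necessarily $n\ge3$, and some Jacobi operator is not scalar. So there is a unit vector $e_0$ for which the form
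$$\mathcal T(v,v',v'')=\langle R(v,e_0)v',v''\rangle$$
on $e_0^\perp$ is not antisymmetric in $(v,v')$.

We claim that $\mathcal T(e,e,\nu)\ne0$ for some unit eigenvector $\nu$ of $R_{e_0}$ and some $e\in E=\{e_0,\nu\}^\perp$. Otherwise, in an eigenbasis, $\mathcal T_{ijk}=-\mathcal T_{jik}$ whenever $k\notin\{i,j\}$. Antisymmetry in the last two arguments extends this identity to all indices, a contradiction.

Put $\omega=\mathcal T(\cdot,\cdot,\nu)$. After changing the sign of $\nu$ and scaling $e$, we may assume $\omega(e,e)=-1$. Write $Y\in E$ as $Y_1e+Y'$ with $Y_1=-\omega(Y,e)$, and renorm $E$ by $|Y|^2=Y_1^2+|Y'|^2$. Then
$$\omega(Y,V)=-Y_1V_1+\omega(Y,V').$$

**Step 2: a limit connection.** Take Fermi coordinates along $\mathbb Re_0$, and write the normal variable as $\eta Y+\eta^2Z\nu$. The curvature tensor is parallel, so $R(s)\nu=\kappa\nu$ for all $s$. By (5), as $\eta\to0$ the Christoffel symbols in the coordinates $(s,Y,Z)$ converge locally uniformly. The limit geodesic equations are
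$$\ddot s=0,\qquad\ddot Y=-\dot s^2R_{e_0}Y,\qquad\ddot Z=-(\kappa Z+\zeta_s(Y))\dot s^2-2\omega(Y,\dot Y)\dot s,\tag{12}$$
where $\zeta_s$ is a quadratic form depending smoothly on $s$. Let $\mathrm H$ denote the Hessian for (12), that is, the second derivative along its solutions.

Consider
$$w=-Z+\tfrac12sY_1^2+|Y'|^2+Ls^2|Y|^2.$$
The terms $2Y_1\dot Y_1\dot s$ cancel in $\mathrm Hw$. For $14Ls^2\le1$ we have $Z=-w+O(|Y|^2)$. Also $2|\omega(Y,\dot Y')\dot s|\le|\dot Y'|^2+C|Y|^2\dot s^2$. Using (9), we can therefore fix $L\ge1$ so that, for $14Ls^2\le1$,
$$\mathrm Hw\ge(|Y|^2-\kappa w)\dot s^2+(s-14Ls^2)\dot Y_1^2.\tag{13}$$

Put $\Lambda=2|\kappa|+\|R_{e_0}|_E\|$ and $G=(s/s_1)^2+|Y|^2+Z^2$. Fix $s_1>0$ so small that $[-2s_1e_0,2s_1e_0]\subset W$, $56Ls_1\le1$, $4\Lambda s_1^2\le1$, and $\mathrm HG$ is positive definite on $\{G\le4\}$.

**Step 3: a function of two variables.** Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(Y_1)=\max\{|Y_1|,\delta\}$. Put
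$$\chi(X,Y_1)=-\Psi(Y_1)+\delta^3Y_1^2+\delta^3\mathrm e^{5-2X/\delta}\cosh(Y_1/\delta).$$
The Euclidean Hessian of the last term is at least $\delta\,\mathrm e^{5-(2X+|Y_1|)/\delta}\dot Y_1^2$. On the region $|Y_1|\le\min\{X+\delta^3,2\}$ we get
$$D^2\chi\ge\max\{\delta^3-X,\,-2\}\,\dot Y_1^2.\tag{14}$$
Indeed, $\Psi''\le2$ there. If $X\ge\delta$, then $\Psi''\le X+\delta^3$. If $X\le\delta$, the last term contributes at least $2\delta\ge\Psi''$.

On the same region, $\chi=-\Psi+O(\delta^3)$ and $|\partial\chi/\partial Y_1|\le C_\delta|Y_1|$.

**Step 4: the construction.** We choose $r$ small depending on $\delta$, and then $\eta$ small depending on both. With $X=s/r$ and $\sigma=\delta^3/6$, put
$$G_1=\sqrt{\sigma^2+|Y|^2}+\Lambda s^2-X+\sigma G-6\sigma,$$
$$g=\delta^{-2}\big(w/r+\chi(X,Y_1)\big)+\Lambda s^2+\delta G.$$
On $\{G\le4\}$ we have $\mathrm HG_1\ge\sigma\mathrm HG$. Also $G_1\le0$ implies $|Y|\le X+\delta^3$. We claim that
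$$\mathrm Hg\ge\delta\,\mathrm HG\qquad\text{on }\{G\le4,\ G_1\le0,\ |g|\le2\}.$$

By (13), $w/r$ contributes $X(1-14Ls)\dot Y_1^2$. This coefficient is at least $2$ for $X\ge4$, and at least $X-224Lr$ for $X\le4$. For small $r$ it compensates (14).

It remains to estimate the terms in $\dot s^2$. On the set in question, the definition of $g$ gives $|w|/(r\delta^2)\le4+C_\delta|Y|^2$. So the remaining coefficient of $\dot s^2$ in $\mathrm H(g-\delta G)$ is at least
$$2\Lambda-4|\kappa|+(\delta^{-2}r^{-1}-C_\delta)|Y|^2.$$
This is nonnegative for small $r$, which proves the claim.

On $I$ we have $G\le1$, $G_1<0$ and $0\le g\le1$, with $g(p)=\mathrm e^5\delta$. Now take the solutions of (12) starting at $p$ with velocities $(r,\pm e,0)$. For $0\le\theta\le1$ they satisfy
$$s=r\theta,\qquad Y=\pm\theta e+O(r^2),\qquad Z=r\theta^3/3+O(r^2).$$
Along them $G<4$, $G_1<0$ and
$$g=\delta^{-2}\big(\theta^3/6-\Psi(\theta)\big)+O(\delta)+O(r/\delta^2).$$
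The first term is nonpositive, and it equals $-\frac12+\frac\delta6$ at $\theta=1$. So $g<2$ along both curves, and $g<-1/3$ at their ends.

For small $\eta$, these strict inequalities and the positive definiteness of the Hessians persist for the Riemannian connection. Let $\Omega$ be the component of $\{G<4,\ G_1<0,\ g<2\}$ containing $p$. It is convex by Lemma 2.2. It contains $I$ and the points with normal coordinates $re_0\pm\eta e$, and it lies in a compact subset of $W$ independent of $\delta$. The function
$$f=\max\{g,-1\}-g(p)+i_{\operatorname{cl}\Omega}$$
is locally convex along every segment in its domain, hence convex. It has all the stated properties. □

**Theorem 5.2** *For a locally symmetric $M$ the following are equivalent: (1) holds on $M$; (2) holds on $M$; the curvature is constant.*

*Proof* By Theorems 3.3, 3.5 and 4.2, we need only disprove (1) when the curvature is not constant. Take $\varphi_k$, $k\ge1$, from Lemma 5.1 with $\delta_k\to0$, and add $\varphi_0=i_I-1$. This family is admissible. We have $\operatorname{dom}\varphi=I$ and $\varphi\ge0=\varphi(p)$, so $0\in\partial\varphi(p)$.

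Let $\varepsilon=1/6$. The index $0$ is not in $T_\varepsilon$. For $k\ge1$ and $x^*\in\partial_\varepsilon\varphi_k(p)$, testing at $re_0\pm y$ gives $\langle x^*,e_0\rangle\le-1/6$. Elements of $N(I,p)$ have nonpositive inner product with $e_0$. So $0$ does not belong to the right-hand side of (1). □

## 6 The generic case

The last construction used a parallel eigenvector of the Jacobi operators. Following Lytchak and Petrunin, call a nonconstant geodesic segment *exceptional* if its operators $R(s)$ have a common invariant subspace other than $\{0\}$ and the whole normal space. They proved that the smooth metrics on a given manifold that have an exceptional geodesic form a meager set in the $C^2$ topology (Lytchak and Petrunin 2022, Sect. 3).

The next lemma shows that, along a segment that is not exceptional, curvature makes convex sets thick in every direction.

**Lemma 6.1** *Let $0\ne x\in W$, and suppose that the segment $\gamma(s)=sx$, $0\le s\le1$, is not exceptional. Fix $k$ and a compact $U\subset W$. There is $c\in(0,1]$ with the following property. If a convex set $D$ contains $\gamma$ and points $b_1,\dots,b_k\in U$ with $\sum b_i\in\mathbb Rx$, then $D$ contains the closed coordinate ball with center $x/2$ and radius $c\eta$, where $\eta=\max_i\operatorname{dist}(b_i,\mathbb Rx)$.*

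*Proof* If not, there are $D_j$, $b_i^j$, $\eta_j>0$ and $z_j\notin D_j$ with $|z_j-x/2|\le\eta_j/j$. Put $\rho_j=\eta_j/\sqrt j$, and use Fermi coordinates $(s,y)$ with $y\in E=x^\perp$.

The normal component of $\exp_{\gamma(s)}^{-1}b$ is smooth in $(s,b)$ and vanishes for $b\in\mathbb Rx$. So the functions
$$y_i^j(s)=\eta_j^{-1}\big(\exp_{\gamma(s)}^{-1}b_i^j\big)^\perp$$
are uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which they converge uniformly to functions $y_i$. Then
$$\sum_iy_i(0)=0,\qquad\max_i|y_i(0)|=1.\tag{15}$$

For $0<s<1$, let $\Sigma_s$ be the set of $y\in E$ for which there are points $(s_j,\rho_jv_j)\in D_j$ with $s_j\to s$ and $v_j\to y$. We may always take $s_j=s$: join the point to the appropriate end of $\gamma$ and intersect with the slice. The convexity of $D_j$ and the smooth dependence of segments on their ends give two properties.

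- Each $\Sigma_s$ is convex and contains $0$.
- If a normal Jacobi field $J$ satisfies $J(s)\in\Sigma_s$ at two parameters, it does so at all parameters between them.

Moreover $y_i(s)\in\Sigma_s$. To see this, take the point at parameter $\rho_j/\eta_j\to0$ on the segment from $\gamma(s)$ to $b_i^j$. Then use the fact that the normal Fermi coordinate of $\exp_{\gamma(s)}v$ is $v^\perp+O(|v||v^\perp|)$.

The closed convex cones $K_s$ generated by $\Sigma_s$ inherit the property concerning Jacobi fields. We now argue as in Lytchak and Petrunin (2022, Lemma 2.1). Let $y\in K_s$, and let $h$ be small and of either sign. The field with $J(s)=2y$ and $J(s+2h)=0$ satisfies
$$J(s+h)=y+O(h^2|y|)\in K_{s+h}.$$
Iterating and letting $h\to0$, we see that $K_s=K$ does not depend on $s$.

Let $y$ belong to the subspace $E_0=K\cap(-K)$. The field with $J(s\pm h)=y$ satisfies
$$J(s)=y+\tfrac12h^2R(s)y+o(h^2)\in E_0.$$
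So $E_0$ is invariant under every $R(s)$. Since $K$ is closed, it contains all $y_i(0)$, and then $E_0\ne\{0\}$ by (15). As $\gamma$ is not exceptional, $K=E$. Hence $0\in\operatorname{int}\Sigma_{1/2}$.

Now use normal coordinates at $\gamma(1/2)$. We have shown that $D_j$ contains points $\rho_jv_l^j$, $1\le l\le2n$, where the $v_l^j$ converge to the vectors of a basis and their negatives. Apply the covering property to the maps
$$(c_l)\mapsto\rho_j^{-1}m_{2n}(\rho_jc_1v_1^j,\dots,\rho_jc_{2n}v_{2n}^j)$$
on $[0,1]^{2n}$. For large $j$, the set $D_j$ contains a ball around $\gamma(1/2)$ whose radius is a fixed multiple of $\rho_j$. This ball contains $z_j$, a contradiction. □

We can now prove the main result.

**Theorem 6.2**

(a) *If $M$ has no exceptional geodesics, then (1) holds for every admissible family, and (11) holds for all $f,g\in\mathcal C(W)$ finite at $p$.*

(b) *On any manifold of dimension $n\ge3$, for all smooth metrics outside a meager set in the $C^2$ topology, (1) holds and (2) fails.*

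*Proof* (a) By Lemma 4.1 it suffices to verify (P). For $x=0$, take $r=1$ and use Lemma 2.1. Let $x\ne0$, and enlarge $U$ so that it is star-shaped.

Given $f$ as in (P), put $k=n+1$ and $b_i=\lambda_ia_i$, with $\lambda_i,a_i$ from (4). Since $f(0)\le0$,
$$\sum b_i=x,\qquad\sum f(b_i)\le f^{**}(x)\le\beta.$$
As $f\ge-\beta$, the convex set $\{f\le k\beta\}$ contains $0$, $x$ and all $b_i$. By Lemma 6.1, $f(x/2+y)\le k\beta$ for $|y|\le c\eta$, where $c$ does not depend on $f$.

For $\tau\in(0,1]$ and small $\rho>0$, estimate (6) gives
$$m_{k+1}\big(\rho b_1,\dots,\rho b_k,\rho\tau(x/2+y)\big)=\frac\rho{k+1}\Big(\big(1+\tfrac\tau2\big)x+\tau y+\Theta(y)\Big).$$
Here $\Theta$ is continuous on the ball $|y|\le c\eta$, and $|\Theta|\le C\rho\eta$ with $C$ independent of $f$. If $C\rho\le c\tau$, the map $-\Theta/\tau$ sends this ball into itself. So it has a fixed point, trivially if $\eta=0$.

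At the fixed point the mean equals $rx$, where $r=\rho(1+\tau/2)/(k+1)$. Convexity gives
$$\frac{f(rx)}r\le\frac{f^{**}(x)+\tau k\beta}{1+\tau/2}\le f^{**}(x)+\tau(k+1)\beta.$$
Choose $\tau$ with $\tau(k+1)\beta\le\delta$, and then choose $\rho$. Neither depends on $f$, so (P) holds.

(b) Condition (a) of Theorem 3.5 is open in the $C^2$ topology. It is also dense: a small perturbation of the metric can add any small algebraic curvature tensor at a given point, and so can split the top eigenvalue. Combine this with part (a) and the theorem of Lytchak and Petrunin quoted above. □

*Remark 6.3* The restriction on the domains cannot be dropped, even for Lipschitz functions on the hyperbolic plane. Let $e$ be a unit vector at $p$. Let $\varphi_k$ be the distance to the half-plane that contains $p$ and is bounded by the perpendicular to $\mathbb Re$ at $e/k$. This half-plane contains all rays from $p$ in an angle greater than $\pi$, so $\partial_\varepsilon\varphi_k(p)=\{0\}$ for every $\varepsilon$. The supremum is the distance to a half-plane with $p$ on its boundary, and it has the subgradient $e$.

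*Remark 6.4* Two cases remain undecided. Formula (2) in its nonuniform form is not settled here when $n\ge4$, $M$ is not locally symmetric, and the largest eigenvalue of every Jacobi operator is multiple. Formula (1) is not settled in general for manifolds that have exceptional geodesics and are not locally symmetric.
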